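# A Short Proof of Dimensionality Reduction for Euclidean Distance with Dynamic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Moretti, Pellizzoni and Silvestri showed that a vector $x\in\mathbb R^d$ can be compressed by a random linear map into $\mathbb C^k$ so that its weighted norm $\|x\|_w$ can be estimated for weights revealed after the compression. Their proof uses Rademacher chaoses, hypercontractivity, Orlicz norms and a concentration theorem for sub-Weibull variables. We give a self-contained proof of about one page, for the same map and the same estimator, that uses none of these tools. Each row of the map contributes a product of three Rademacher sums, and a single moment of the average of these products gives the theorem. The proof also lowers the factor $\ln(8/\delta)^2$ in the dimension to $\ln(8/\delta)^{3/2}$. Separately, we show that a second estimator for the same map needs fewer dimensions and can be analyzed with the ordinary Johnson–Lindenstrauss bound.

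## 1. Introduction

For $x,w\in\mathbb R^d$, let $\|x\|_w=(\sum_j w_j^2x_j^2)^{1/2}$ be the *weighted norm* of $x$, and call $\|x-y\|_w$ the *weighted Euclidean distance* of $x$ and $y$. In similarity search, the weights express how much each feature matters, and they may differ from one query to the next.

When $w$ is known in advance, one can rescale the coordinates and apply the Johnson–Lindenstrauss (JL) lemma (Johnson & Lindenstrauss, 1984). Moretti et al. (2025) considered the case where the data must be compressed first. They asked for a *linear* map $g$, chosen without knowledge of $w$, and an unbiased estimator $\rho(g(x),w)$ of $\|x\|_w^2$. Since $g(x-y)=g(x)-g(y)$, such a pair also estimates distances. Their main theorem provides one, and the purpose of this paper is to prove that theorem simply.

### 1.1. Our results

We keep the construction of Moretti et al. (2025). Let $A$ be a $k\times d$ matrix with independent entries uniform on $\{1,-1,i,-i\}$, and set

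$$
g(x)=\frac{Ax}{\sqrt k},\qquad
\rho(g(x),w)=\operatorname{Re}\sum_{\ell=1}^k g(x)_\ell^2\sum_{j=1}^d A_{\ell j}^2w_j^2 .
$$

**Theorem 1.1.** *Let $\varepsilon,\Delta>0$, let $0<\delta<1$, and let*

$$
k\ \ge\ \max\left\{\frac{54^2\,\Delta^2\ln(8/\delta)}{\varepsilon^2},\ \frac{54\,\Delta\ln(8/\delta)^{3/2}}{\varepsilon}\right\}. \tag{1}
$$

*For any fixed nonzero $x,w\in\mathbb R^d$, with probability at least $1-\delta$,*

$$
\big|\rho(g(x),w)-\|x\|_w^2\big|<\varepsilon\,\|w\|_4^2\|x\|_2^2/\Delta .
$$

*If $\|x\|_2^2\|w\|_4^2/\|x\|_w^2\le\Delta$, the error is therefore less than $\varepsilon\|x\|_w^2$ with the same probability.*

If $x$ or $w$ is zero, the estimate is exact. Theorem 1.1 of Moretti et al. (2025) is this statement with an unspecified constant and with exponent $2$ in place of $3/2$. Since $\ln(8/\delta)>1$, it follows for the whole range of parameters.

The proof rests on two observations. First, $\rho$ is an average of $k$ independent products of three Rademacher sums. If the products are left unexpanded, one use of Cauchy–Schwarz bounds all their moments. Second, failure probability $\delta$ involves only the moments up to order $p\approx\ln(1/\delta)$. Up to that order, the products satisfy the usual Bernstein condition with scale $\sqrt p$, so no theory of heavy tails is needed.

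We then show that a different unbiased estimator, computed from the same $g(x)$, removes the second term of (1) for $\varepsilon\le\Delta$. For relative error it also replaces $\Delta^2$ by $\Delta$. This extension is not used in the proof of Theorem 1.1.

### 1.2. Related work

Moretti et al. (2025) expand the error into three families of Rademacher chaoses. They extend Bonami's hypercontractive inequality to these chaoses, pass from moments to tails and from tails to Orlicz norms, and apply a theorem of Kuchibhotla & Chakrabortty (2022). That theorem rests in turn on the moment estimates of Latała (1997). Their general inequality for sums of chaoses is a separate result, which we neither use nor reprove.

Kaski et al. (2025) give a multilinear JL transform, which covers weighted norms, with a short proof based on Orlicz quasinorms. (We rely on their abstract and on the account in Moretti et al., 2025.) The idea of using dependent matrices in place of complex numbers is theirs, and Lemma 4.1 shows that the complex estimator is itself of this kind. The exponent $3/2$ can also be obtained through Orlicz quasinorms, from Lemma 4.1 and the product and sum inequalities of Kuchibhotla & Chakrabortty (2022). Our contribution is to dispense with that theory.

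Our two auxiliary inequalities are known, and we prove both in full. Lemma 2.1 is Khintchine's inequality. Lemma 3.1 is a version of Bernstein's inequality that assumes only finitely many moments. Hsu (2020) attributes a bound of this type, proved by multinomial expansion, to Kannan; see also Blum et al. (2020). Bounding a moment of a sum by a product of one-variable factors is also the approach of Latała (1997).

A variance bound and the median-of-means method (Alon et al., 1999) would give another concentrated estimator. A median, however, need not be unbiased, as the problem requires.

Finally, Hopkins et al. (2021, Section 6) sketch a quadratic form by compressing both the vector and the matrix with one Gaussian map, and they bound the mean and variance. Our second estimator is a decoupled version of that sketch.

### 1.3. Outline of the paper

Sections 2 and 3 prove the two auxiliary inequalities. Sections 4.1 and 4.2 complete the proof of Theorem 1.1, and Section 4.3 discusses it. Sections 4.4 and 4.5 treat the second estimator.

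## 2. Preliminaries

### 2.1. Basic concepts

We write $\langle u,v\rangle$ for the dot product and $u\odot v$ for the entrywise product, so that $\|w\odot w\|_2=\|w\|_4^2$. For a random variable $Z$ and an integer $m\ge1$, convexity gives

$$
\mathbb E|Z-\mathbb EZ|^m\le 2^m\,\mathbb E|Z|^m. \tag{2}
$$

### 2.2. Rademacher sums

A *Rademacher vector* or *matrix* has independent entries uniform on $\{-1,1\}$. If $s$ and $t$ are independent Rademacher vectors, then $s\odot t$ is also a Rademacher vector.

**Lemma 2.1 (Khintchine's inequality).** *For a Rademacher vector $s$, a unit vector $u$ and an integer $m\ge1$, we have $\mathbb E\langle s,u\rangle^{2m}\le 2^{m-1}m!$.*

*Proof.* Expand the power. Only monomials with all exponents even have nonzero mean, and their coefficients are nonnegative. Replacing the signs by independent standard Gaussians, whose even moments are at least $1$, can thus only increase the mean. The sum is then a standard Gaussian, whose moment of order $2m$ is $1\cdot3\cdot5\cdots(2m-1)\le1\cdot4\cdot6\cdots(2m)=2^{m-1}m!$. ∎

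## 3. Concentration of sums of independent variables

**Lemma 3.1.** *Let $p\ge2$ be even and let $b>0$. Let $X_1,\dots,X_k$ be independent with mean zero, and suppose that $\mathbb E|X_\ell|^m\le m!\,b^{m-2}$ for $m=2,\dots,p$. If $R\ge\max\{\sqrt{kp},\,bp\}$, then*

$$
\mathbb E\Big(\sum_\ell X_\ell\Big)^p\le e^{-p}(9R)^p
\qquad\text{and}\qquad
\Pr\Big[\Big|\sum_\ell X_\ell\Big|\ge9R\Big]\le e^{-p}.
$$

*Proof.* Put $\lambda=p/(2R)$, so that $\lambda b\le1/2$ and $2k\lambda^2\le p/2$. By the multinomial theorem and independence,

$$
\frac{\lambda^p}{p!}\,\mathbb E\Big(\sum_\ell X_\ell\Big)^p
=\sum_{m_1+\dots+m_k=p}\ \prod_{\ell=1}^k\frac{\lambda^{m_\ell}\,\mathbb EX_\ell^{m_\ell}}{m_\ell!}
\le\prod_{\ell=1}^k\ \sum_{m=0}^p\frac{\lambda^m\,|\mathbb EX_\ell^m|}{m!}.
$$

The terms with $m=1$ vanish, so each factor is at most $1+\lambda^2\sum_{m\ge2}(\lambda b)^{m-2}\le1+2\lambda^2$. The product is therefore at most $e^{2k\lambda^2}\le e^{p/2}$. Since $p!\le p^p$, the moment is at most $(2\sqrt e\,R)^p\le(9R/e)^p$. Markov's inequality gives the tail bound. ∎

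## 4. Complex dimensionality reduction

Multiplication by $1+i$ maps $\{1,-1,i,-i\}$ bijectively onto $\{\pm1\pm i\}$. Hence

$$
(1+i)A=S+iT,
$$

where $S$ and $T$ are independent Rademacher matrices. We denote their rows by $s_\ell$ and $t_\ell$.

### 4.1. Results in expectation

**Lemma 4.1.** *We have $\rho(g(x),w)=\frac1k\sum_{\ell=1}^kZ_\ell$, where the variables*

$$
Z_\ell=\langle s_\ell,x\rangle\,\langle t_\ell,x\rangle\,\langle s_\ell\odot t_\ell,\ w\odot w\rangle
$$

*are independent and have mean $\|x\|_w^2$.*

*Proof.* If $(1+i)z=\alpha+i\beta$ with $\alpha,\beta$ real, squaring and comparing imaginary parts gives $\operatorname{Re}(z^2)=\alpha\beta$. For $z=A_{\ell j}$, whose square is real, this says $A_{\ell j}^2=S_{\ell j}T_{\ell j}$. For $z=(Ax)_\ell$, it says $\operatorname{Re}\big((Ax)_\ell^2\big)=\langle s_\ell,x\rangle\langle t_\ell,x\rangle$. This proves the formula for $\rho$. Different rows are independent, and

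$$
\mathbb EZ_\ell=\sum_jw_j^2\;\mathbb E\big[S_{\ell j}\langle s_\ell,x\rangle\big]\;\mathbb E\big[T_{\ell j}\langle t_\ell,x\rangle\big]=\sum_jw_j^2x_j^2 .\qquad∎
$$

### 4.2. Results in high probability

*Proof of Theorem 1.1.* By homogeneity, assume $\|x\|_2=\|w\|_4=1$. Let $p$ be the largest even integer not exceeding $\ln(8/\delta)$. Since $\ln8>2$, we have $p\ge2$ and $e^{-p}\le\delta$.

By Cauchy–Schwarz, the independence of $s_\ell$ and $t_\ell$, and Lemma 2.1,

$$
\mathbb E|Z_\ell|^m\le\Big(\mathbb E\langle s_\ell,x\rangle^{2m}\ \mathbb E\langle t_\ell,x\rangle^{2m}\ \mathbb E\langle s_\ell\odot t_\ell,w\odot w\rangle^{2m}\Big)^{1/2}\le(2^{m-1}m!)^{3/2}.
$$

Put $X_\ell=(Z_\ell-\mathbb EZ_\ell)/6$. For $2\le m\le p$ we have $m!/2\le p^{m-2}$. Using (2) and $2^{3/2}<3$, we get

$$
\mathbb E|X_\ell|^m\le3^{-m}(2^{m-1}m!)^{3/2}\le(m!/2)^{3/2}\le m!\,(\sqrt p)^{m-2}.
$$

Let $R=k\varepsilon/(54\Delta)$. The two terms of (1) give $R\ge\sqrt{kp}$ and $R\ge p^{3/2}$, so Lemma 3.1 applies with $b=\sqrt p$. Together with Lemma 4.1, it yields

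$$
\Pr\Big[\big|\rho(g(x),w)-\|x\|_w^2\big|\ge\varepsilon/\Delta\Big]
=\Pr\Big[\Big|\sum_\ell X_\ell\Big|\ge9R\Big]\le e^{-p}\le\delta .\qquad∎
$$

The guarantee for distances follows as in Moretti et al. (2025).

**Corollary 4.2.** *Let $\mathcal X\subset\mathbb R^d$ have $n$ points, and let $W$ be a finite nonempty set of nonzero weight vectors. Suppose (1) holds with $\delta/(n^2|W|)$ in place of $\delta$. Then, with probability at least $1-\delta$, all distinct $x,y\in\mathcal X$ and all $w\in W$ satisfy*

$$
\big|\rho(g(x)-g(y),w)-\|x-y\|_w^2\big|<\varepsilon\|w\|_4^2\|x-y\|_2^2/\Delta .
$$

*Proof.* Use the linearity of $g$, apply Theorem 1.1 to each pair $(x-y,w)$, and take a union bound. ∎

### 4.3. Discussion of results

Moretti et al. (2025) remark that Khintchine's inequality cannot be applied to the expanded estimator, because its monomials are dependent. We apply it to the three factors separately, and their dependence costs only one use of Cauchy–Schwarz.

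The tail bound uses only the $p$-th moment of the error. Each monomial in that moment involves at most $3p$ entries of $A$, so Theorem 1.1 also holds when the entries are only $3p$-wise independent.

The exponent $3/2$ cannot be lowered for this estimator. Fix $k$, put $\eta=\varepsilon/\Delta$, take $x_j=w_j^2=d^{-1/2}$, and let $d\to\infty$. Then $\|x\|_2=\|w\|_4=1$ and $\|x\|_w^2\to0$. By the central limit theorem, each $Z_\ell$ converges in law to a product of three independent standard Gaussians. By symmetry, the sum of the last $k-1$ products does not oppose the sign of the first with probability at least $1/2$. A guarantee valid for all $d$ therefore requires

$$
\delta\ge\tfrac12\Pr\big[|G|>(k\eta)^{1/3}\big]^3\ge c\,e^{-C(k\eta)^{2/3}},
$$

where $G$ is a standard Gaussian and $c,C>0$ are absolute constants. Thus $k=\Omega(\eta^{-1}\ln(1/\delta)^{3/2})$ for small $\delta$.

### 4.4. Improved results with a decoupled estimator

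This limitation disappears if we decode $g(x)$ differently. Let $P=S/\sqrt k$ and $Q=T/\sqrt k$, and let $D$ be the diagonal matrix with entries $w_j^2$. Since $(1+i)g(x)=Px+iQx$, the vector $g(x)$ contains two independent real JL sketches of $x$. Define

$$
\tilde\rho(g(x),w)=\big\langle P^\top(Px),\ DQ^\top(Qx)\big\rangle .
$$

This estimator is unbiased because $P,Q$ are independent and $\mathbb EP^\top P=\mathbb EQ^\top Q=I$. Its analysis needs only the JL lemma for dot products (Achlioptas, 2003; Kabán, 2015), which we state in moment form, as in Kane & Nelson (2014).

**Lemma 4.3 (JL lemma).** *Let $p\ge2$ be even, $0<\theta\le1$ and $k\ge36^2p/\theta^2$. For all $u,v\in\mathbb R^d$,*

$$
\mathbb E\big(\langle Pu,Pv\rangle-\langle u,v\rangle\big)^p\le e^{-p}\big(\theta\|u\|_2\|v\|_2\big)^p .
$$

*Proof.* Assume that $u,v$ are unit vectors. Then $\langle Pu,Pv\rangle$ is the average of the variables $Y_\ell=\langle s_\ell,u\rangle\langle s_\ell,v\rangle$, which have mean $\langle u,v\rangle$. Cauchy–Schwarz and Lemma 2.1 give $\mathbb E|Y_\ell|^m\le2^{m-1}m!$. By (2), Lemma 3.1 applies to $X_\ell=(Y_\ell-\mathbb EY_\ell)/4$ with $b=1$ and $R=k\theta/36$, which gives the claim. ∎

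**Theorem 4.4.** *Let $0<\theta\le1$, $0<\delta<1$ and $k\ge36^2\ln(24/\delta)/\theta^2$. For any fixed nonzero $x,w\in\mathbb R^d$, with probability at least $1-\delta$,*

$$
\big|\tilde\rho(g(x),w)-\|x\|_w^2\big|<2\theta\,\|w\|_\infty\|x\|_w\|x\|_2+\theta^2\|w\|_4^2\|x\|_2^2 .
$$

*Proof.* Assume $\|x\|_2=\|w\|_4=1$. Let $p$ be the largest even integer not exceeding $\ln(24/\delta)$, so that $3e^{-p}\le\delta$. Put $r=Q^\top Qx-x$ and $z=D(x+r)$. Since $\langle x,z\rangle=\langle Qx,QDx\rangle$, the error is a sum of two JL errors:

$$
\tilde\rho(g(x),w)-\|x\|_w^2=\big(\langle Px,Pz\rangle-\langle x,z\rangle\big)+\big(\langle Qx,QDx\rangle-\langle x,Dx\rangle\big).
$$

Apply Lemma 4.3 and Markov's inequality to both terms, conditioning on $Q$ for the first. Except with probability $2e^{-p}$, the absolute error is at most

$$
\theta\|z\|_2+\theta\|Dx\|_2\le2\theta\|Dx\|_2+\theta\|Dr\|_2 .
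$$

Each coordinate $r_j=\langle Q\mathbf e_j,Qx\rangle-\langle\mathbf e_j,x\rangle$, where $\mathbf e_j$ is the $j$-th basis vector, is also a JL error. Since $\sum_jw_j^4=1$, Jensen's inequality and Lemma 4.3 give

$$
\mathbb E\|Dr\|_2^p=\mathbb E\Big(\sum_jw_j^4r_j^2\Big)^{p/2}\le\sum_jw_j^4\,\mathbb Er_j^p\le e^{-p}\theta^p .
$$

Hence $\|Dr\|_2<\theta$ except with probability $e^{-p}$. The claim follows from a union bound and $\|Dx\|_2\le\|w\|_\infty\|x\|_w$. ∎

### 4.5. Discussion of results for the decoupled estimator

Since $\|x\|_w\le\|w\|_\infty\|x\|_2\le\|w\|_4\|x\|_2$, Theorem 4.4 has the following consequences.

For $\varepsilon\le\Delta$, the choice $\theta=\varepsilon/(3\Delta)$ gives the additive guarantee of Theorem 1.1 with $k=O(\Delta^2\varepsilon^{-2}\ln(24/\delta))$. For $\varepsilon>\Delta$, even the estimate $0$ meets that guarantee.

Suppose next that $\|x\|_2^2\|w\|_4^2\le\Delta\|x\|_w^2$, which forces $\Delta\ge1$. The relative error is then below $2\theta\sqrt\Delta+\theta^2\Delta$. For $\varepsilon\le1$, the choice $\theta=\varepsilon/(3\sqrt\Delta)$ gives relative error $\varepsilon$ with $k=O(\Delta\,\varepsilon^{-2}\ln(24/\delta))$.

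In particular, if the weights are within a constant factor of each other, one can take $\Delta=O(\sqrt d)$. For fixed $\varepsilon$ and $\delta$, dimension $O(\sqrt d)$ then suffices for any given $x$. The sparse block construction of Moretti et al. (2025) reaches this order under the further assumption that $x$ is near-uniform.

The cost is slower decoding. Once $PDQ^\top$ is computed for the given weights, evaluating $\tilde\rho$ takes $O(k^2)$ operations, whereas $\rho$ takes $O(k)$ after the corresponding preprocessing.

## 5. Discussion and Conclusions

The main theorem of Moretti et al. (2025) follows from a factorization of their estimator, Khintchine's inequality and one multinomial expansion. The resulting logarithmic exponent is optimal for that estimator, and a decoupled estimator extracts more from the same sketch. We do not know whether the guarantee of Theorem 4.4 can be achieved with decoding time linear in $k$.
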